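# Simultaneous Inference for Mean Curves under Unknown Adaptive Sampling: A Polylogarithmic Visit Threshold for Rough Paths with Gevrey-Smooth Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study uniform inference for the mean curve of $n$ subjects whose visits are stopping times generated by an unknown rule. Visits may react to the latent trajectory, earlier measurement errors, unrecorded variables and earlier subjects. The conditional expected wait for the next visit is at most $1/m$. Trajectories may be rough or jump, but their $k$th iterated drifts are bounded in $L^4$ by a multiple of $B^k(k!)^\kappa$, as for finite Markov chains, Ornstein–Uhlenbeck processes and diffusions with uniformly analytic coefficients. On interior intervals, the minimax sup-norm risk over this class is of order $n^{-1/2}+\exp\{-\Theta(\psi(m))\}$, where $\psi(m)=m^{1/(\kappa+1)}$ for $\kappa\ge1$ and $\psi(m)=(m\log m)^{1/2}$ for $\kappa<1$. The visit frequency that is necessary and sufficient for the root-$n$ rate is therefore of order $(\log n)^{\kappa+1}$ or $(\log n)^2/\log\log n$. Every time-symmetric estimator needs $m\gtrsim n$. Above the threshold, for curves with nondegenerate variance and no fixed jump times, our estimator is asymptotically equivalent to the average of the complete noise-free curves, and bootstrap bands have asymptotically exact coverage.

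*Key words and phrases:* Adaptively collected data; Functional data analysis; Informative visit times; Minimax rate; Simultaneous confidence bands; Stopping times.

## 1. Introduction

In a functional or longitudinal study, independent and identically distributed (i.i.d.) curves $X_1,\dots,X_n$ on $[0,1]$ are recorded with error at finitely many visits:
$$Y_{ij}=X_i(t_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m_i. \tag{1.1}$$
When the visits are independent of the curves, inference for $\mu(t)=\mathbb E X_1(t)$ is well understood. Rates are given by Li and Hsing (2010), Cai and Yuan (2011), Zhang and Wang (2016) and Berger et al. (2023). Degras (2011) constructed simultaneous confidence bands (SCBs) for dense designs. Lou and Wu (preprint) gave one bootstrap construction for sparse and dense designs, and closed by suggesting that it extends to adaptively collected data.

Adaptive collection is common in clinical records. A physician recalls a patient after a bad reading, and a patient comes in on feeling worse. In the second case the visit depends on a part of the trajectory that is never recorded.

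Existing methods restrict this dependence; see Pullenayegum and Lim (2016). Inverse intensity weighting requires recorded variables to explain the visits (Lin et al., 2004; Sang et al., 2022). Other approaches use shared random effects (Weaver et al., 2023), a parametric Markov model (Duffie and Glynn, 2004), a Gauss–Markov model with a threshold dropout rule (Aue et al., 2026), or sensitivity parameters (Gao et al., 2026).

Our goal is to determine how many visits are needed when the visit rule is not modeled at all. We require only that visits do not foresee the innovations of the curve and that the conditional expected wait is at most $1/m$. A Brownian path moves by about $m^{-1/2}$ between visits, which suggests that root-$n$ inference needs $m\gtrsim n$. This is true for every estimator that treats past and future symmetrically, including that of Lou and Wu (Theorem 3).

We show that polylogarithmically many visits suffice, on interior intervals, if the *dynamics* of the curves are Gevrey-smooth in the sense of Assumption 1. The paths need not be differentiable or continuous. We also determine the order of the threshold for these classes (Theorem 2 and Corollary 1). The identification error is of strictly larger order than on a fixed grid of the same frequency, so adaptivity has a real price. Above the threshold we obtain asymptotically exact SCBs for nondegenerate curves without fixed jump times (Theorem 4). We are not aware of an earlier superpolynomial rate, or a matching lower bound, under unrestricted stopping-time sampling.

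Several ingredients have precedents. Diggle et al. (2007) used martingale increments to handle dropout. Deshpande et al. (2018) debiased adaptive linear regression with recursively built non-anticipating weights. Quadratically spaced nodes were used by Güntürk (2003) to stabilize high-order sigma-delta quantizers, and we borrow that device. The root-exponential rate at $\kappa=1$ parallels the barrier of Platte et al. (2011) for stable approximation from equispaced samples. Their barrier concerns conditioning and comes from the endpoints, whereas ours concerns identification and holds at interior points.

Section 2 presents the estimator and the minimax theory. Section 3 constructs the bands, and Section 4 concludes. All proofs are in Section 5.

We write $\|V\|_q=(\mathbb E|V|^q)^{1/q}$ and $\bar X_n=n^{-1}\sum_iX_i$. Fix $a\in(0,1/2)$, and put $\mathcal T=[a,1-a]$ and $|f|_{\mathcal T}=\sup_{t\in\mathcal T}|f(t)|$. Positive constants $c,C$ may change between occurrences. They depend only on $a$, the kernel, and the constants $\kappa,B,L$ below.

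## 2. Theoretical properties

### 2.1 Backward extrapolation

Subject $i$ has visits $0<t_{i1}<\dots<t_{im_i}<1$, where $m_i$ is finite and random. Put $t_{i0}=0$, and for $j>m_i$ put $t_{ij}=1$ and $\varepsilon_{ij}=0$. The next visit after $s<1$ is $\tau_i(s)=\min\{t_{ij}:t_{ij}>s\}$, and $\tau_i(1)=1$.

Choose an integer $r\ge1$ and a step $h>0$, and let $T=1-hr^2$. Define the Lagrange coefficients $\ell_j$ by
$$p(-x)=\sum_{j=0}^r\ell_j(x)\,p(j^2)\quad\text{for all polynomials } p \text{ of degree at most } r. \tag{2.1}$$

We reconstruct each curve from right to left. If $\tau_i(s)\ge T$, set $\widetilde X_i(s)=0$. Otherwise let $\tau=\tau_i(s)$, let $Y$ be the response at that visit, and set
$$\widetilde X_i(s)=\ell_0\Big(\frac{\tau-s}h\Big)Y+\sum_{j=1}^r\ell_j\Big(\frac{\tau-s}h\Big)\widetilde X_i(\tau+hj^2). \tag{2.2}$$
Thus the next observation is carried backward along a polynomial fitted to the part already reconstructed. The weight that an observation receives does not depend on later visit times.

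Next let $K$ be a symmetric Lipschitz density supported on $[-1,1]$. Put $b=rh/2$ and $b_j=b(1+j^2)^{1/2}$, and define
$$\mathcal Sf(t)=\sum_{j=0}^r\ell_j(1)\int K(v)f(t+b_jv)\,dv,\qquad \widehat X_i=\mathcal S\widetilde X_i,\qquad \widehat\mu=\frac1n\sum_{i=1}^n\widehat X_i. \tag{2.3}$$
For $r=1$, $\mathcal S$ uses the jackknife kernel $2K(v)-K(v/\sqrt2)/\sqrt2$ that appears in Lou and Wu.

Let $(\mathcal F_{i,u})_{0\le u\le1}$ be a filtration satisfying the usual conditions. It describes everything, recorded or not, that can influence the visits of subject $i$ by time $u$. We assume $\mathcal F_{i-1,1}\subset\mathcal F_{i,0}$, with $\mathcal F_{0,1}$ trivial. This covers both independent subjects and sequential enrollment.

**Assumption 1.** There are constants $\kappa\ge0$, $B\ge1$, $L>0$ and adapted càdlàg processes $X_i^{(0)}=X_i,X_i^{(1)},\dots$ such that, for every $k\ge0$,
$$X_i^{(k)}(u)-\int_0^uX_i^{(k+1)}(v)\,dv\ \text{ is a martingale},\qquad \Big\|\sup_u|X_i^{(k)}(u)|\Big\|_4\le M_k:=LB^k(k!)^\kappa .$$
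The collection $(X_i^{(k)})_{k\ge0}$ is independent of $\mathcal F_{i-1,1}$, and its law does not depend on $i$.

**Assumption 2.** The $t_{ij}$ are stopping times. For some integer $m\ge2$ and every stopping time $\sigma\le1$,
$$\mathbb E\{\tau_i(\sigma)-\sigma\mid\mathcal F_{i,\sigma}\}\le1/m .$$

**Assumption 3.** The error $\varepsilon_{ij}$ is $\mathcal F_{i,t_{ij}}$-measurable. Given the strict past $\mathcal F_{i,t_{ij}-}$, it has mean zero and fourth moment at most $L^4$.

**Remark 1.** The $X_i^{(k)}$ are iterated drifts rather than path derivatives. If $X(t)=g(t,Z(t))$, where $Z$ is Markov in the given filtration with space-time generator $\mathcal A$, then $X^{(k)}(t)=\mathcal A^kg(t,Z(t))$. The following cases are covered.

- Homogeneous finite-state chains, Brownian motion and Ornstein–Uhlenbeck processes have $\kappa=0$.
- Finite-state chains with rates analytic in time have $\kappa=1$.
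- Diffusions have $\kappa=2$ if $g$ and the coefficients extend to bounded holomorphic functions on a complex neighborhood of fixed width.

The last two statements follow from Cauchy's estimate on $k$ nested neighborhoods, since each application of $\mathcal A$ costs a factor $O(k)$ or $O(k^2)$. Assumption 1 implies $|\mu^{(k)}|\le M_k$, so it asks more of the mean than two derivatives.

**Remark 2.** Assumption 2 holds if no gap exceeds $1/m$. It also holds if the visits have an intensity that is at least $m$. No upper bound or smoothness is imposed on an intensity, and none need exist. Dropout is excluded.

### 2.2 Bias and covariance of the reconstruction

Let $c_0$ be the absolute constant of Lemma 2. We require
$$mh\ge c_0,\qquad hr^2\le a/4,\qquad 2B(r+1)^{\kappa+1}h\le1, \tag{2.4}$$
and define
$$\Delta=\{2B(r+1)^{\kappa+1}h\}^{r+1}+\exp\{-a/(4rh)\}. \tag{2.5}$$

**Theorem 1.** *Under Assumptions 1–3 and (2.4), the error $D_i=\widetilde X_i-X_i$ satisfies, for $0\le s\le u\le1-3a/4$,*
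$$\|D_i(s)\|_3\le C,\qquad \|\mathbb E\{D_i(s)\mid\mathcal F_{i,s}\}\|_3\le C\Delta,$$
$$|\mathbb E D_i(s)D_i(u)|\le C\big[\{1+(u-s)/h\}^{-1/4}+\Delta\big].$$

The constant does not depend on $r$. The degree can therefore grow with $m$ without inflating the variance.

### 2.3 Minimax rates

Let $\mathcal P_m$ be the set of models satisfying Assumptions 1–3 with given $\kappa,B,L,m$. The minimax risk is
$$\mathcal R_{n,m}=\inf_{\check\mu}\sup_{\mathcal P_m}\mathbb E|\check\mu-\mu|_{\mathcal T},$$
where the infimum is over all estimators based on (1.1). Define
$$\psi(x)=\begin{cases}x^{1/(\kappa+1)},&\kappa\ge1,\\ (x\log x)^{1/2},&\kappa<1,\end{cases}\qquad m_n^*=\begin{cases}(\log n)^{\kappa+1},&\kappa\ge1,\\ (\log n)^2/\log\log n,&\kappa<1.\end{cases}$$
With $c_1=\min\{\sqrt a/2,1/(6B)\}$, choose the degree as
$$r=\lfloor c_1h^{-1/(\kappa+1)}\rfloor\ \ (\kappa\ge1),\qquad r=\lfloor\{h\log(1/h)\}^{-1/2}\rfloor\ \ (\kappa<1). \tag{2.6}$$

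**Theorem 2.** *For all $n\ge1$ and $m\ge2$,*
$$c\{n^{-1/2}+e^{-C\psi(m)}\}\le\mathcal R_{n,m}\le C\{n^{-1/2}+e^{-c\psi(m)}\}.$$
*Moreover:*

(i) *Once $\min(n,m)\ge C$, the upper bound is attained by (2.3) with $h=\max(c_0/m,n^{-1/4})$ and $r$ from (2.6).*

(ii) *There are two models in $\mathcal P_m$, each with i.i.d. subjects, whose data have the same law for every $n$ and whose mean curves are the constants $0$ and $A\ge Le^{-C\psi(m)}$.*

By (ii), a band with coverage $1-\alpha$ over $\mathcal P_m$ has width at least $A$ everywhere, with probability at least $1-2\alpha$ under these two models.

**Corollary 1.** *If $m\ge Cm_n^*$, then $\mathcal R_{n,m}\asymp n^{-1/2}$ as $n\to\infty$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that $m\le c_\epsilon m_n^*$ implies $\mathcal R_{n,m}\ge n^{-\epsilon}$ for large $n$.*

**Remark 3.** On a fixed grid of spacing $1/m$, the law of the data determines $\mu$ at the nodes. Interpolation at the $k\le am$ nearest nodes then determines $\mu(t)$, $t\in\mathcal T$, to within $M_k(2m)^{-k}$. Optimizing over $k$ gives the second column of Table 1. For $\kappa\ge1$, adaptivity replaces $\kappa$ by $\kappa+1$ in the exponent.

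| Class | Fixed grid, at most | Adaptive sampling | Threshold $m_n^*$ |
|---|---|---|---|
| $0\le\kappa<1$ | $e^{-cm\log m}$ | $e^{-\Theta(\sqrt{m\log m})}$ | $(\log n)^2/\log\log n$ |
| $\kappa\ge1$ | $e^{-cm^{1/\kappa}}$ | $e^{-\Theta(m^{1/(\kappa+1)})}$ | $(\log n)^{\kappa+1}$ |

Table 1: Worst-case error that remains as $n\to\infty$, for large $m$, and the root-$n$ threshold under adaptive sampling.

Call an estimator of $\mu(1/2)$ *time-symmetric* if it is unchanged when every pair $(t_{ij},Y_{ij})$ is replaced by $(1-t_{ij},Y_{ij})$. Examples are local polynomials with a symmetric kernel and weights depending on the $m_i$, smoothing splines, and averages of linearly interpolated curves.

**Theorem 3.** *For all $\kappa\ge0$, $n\ge1$ and $m\ge2$, every time-symmetric estimator satisfies*
$$\sup_{\mathcal P_m}\mathbb E|\check\mu(1/2)-\mu(1/2)|\ge cm^{-1/2}.$$

**Remark 4.** Non-anticipation is essential. Write a Brownian motion as $W=W_0+W_1$, where $W_0$ is its linear interpolant on the grid of spacing $1/m$. Then $W'=W_0-W_1$ is also a Brownian motion. In each cell, place a visit at the first time that $W_1=-m^{-1/2}/2$, if there is one. The curves $W+m^{-1/2}$ and $W'$ agree at all these visits, although their means differ by $m^{-1/2}$.

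## 3. Implementation

### 3.1 Gaussian multiplier bootstrap

We apply the multiplier bootstrap, used by Lou and Wu for local linear estimators, to the reconstructed curves.

1. Compute $\widehat X_i$ and $\widehat\mu$ by (2.2)–(2.3), and set $\widehat\gamma(t)=n^{-1}\sum_i\{\widehat X_i(t)-\widehat\mu(t)\}^2$.
2. For independent standard normal $z_1,\dots,z_n$, form $\widehat G(t)=n^{-1/2}\sum_iz_i\{\widehat X_i(t)-\widehat\mu(t)\}$.
3. Let $\widehat Q_{1-\alpha}$ be the conditional $(1-\alpha)$ quantile of $|\widehat G/\widehat\gamma^{1/2}|_{\mathcal T}$.

**Theorem 4.** *Let Assumptions 1–3 hold. Let the law of $(X_1^{(k)})_{k\ge0}$ be fixed, while the visit rules and errors may change with $n$. Suppose that $\inf_{t\in\mathcal T}\operatorname{var}X_1(t)>0$ and that $\mathbb P\{X_1(u)\ne X_1(u-)\}=0$ for every $u$. There is a constant $C_1$ with the following property. If $m\ge C_1m_n^*$, $h=c_0/(C_1m_n^*)$ and $r$ is given by (2.6), then*
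$$\sqrt n\,|\widehat\mu-\bar X_n|_{\mathcal T}=o_{\mathbb P}(1),$$
*and for every $\alpha\in(0,1)$,*
$$\mathbb P\Big\{|\widehat\mu(t)-\mu(t)|\le\widehat Q_{1-\alpha}\{\widehat\gamma(t)/n\}^{1/2}\text{ for all }t\in\mathcal T\Big\}\to1-\alpha .$$

### 3.2 Choice of tuning parameters

The tuning in Theorem 4 does not involve $m$ or the visit rule. Its dependence on $\kappa$ and $B$ can be removed at a small cost. Take
$$r=\lceil\log n\rceil,\qquad h=r^{-\log r}. \tag{3.1}$$
Section 5.6 shows that the conclusions of Theorem 4 then hold for all $\kappa,B,L$, provided $m\ge c_0/h$. This requirement is of size $\exp\{O((\log\log n)^2)\}$.

## 4. Conclusions

For curves with Gevrey-smooth dynamics, a polylogarithmic visit frequency can replace a model for the visit process, and a frequency of smaller order cannot. The estimator must use the direction of time.

The lower bound concerns the whole class and uses a jump process, so a particular diffusion family may have a smaller threshold. The results do not cover the endpoints of follow-up, dropout, or rules that couple subjects followed concurrently. The constants have not been optimized, and we make no claim about small-sample performance.

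## 5. Supplementary material: proofs

### 5.1 Preliminary lemmas

In Sections 5.1 and 5.2 we fix a subject and omit $i$. Stopping times take values in $[0,1]$.

**Lemma 1.** *For $x\ge0$ and $1\le j\le r$,*
$$1\le\ell_0(x)\le e^{2x},\qquad|\ell_j(x)|\le2xe^{2x}j^{-2}e^{-j^2/(2r)}.$$

*Proof.* We have $\ell_0(x)=\prod_{k=1}^r(1+x/k^2)\le e^{\pi^2x/6}$. With products over $1\le k\le r$, $k\ne j$,
$$|\ell_j(x)|=\frac x{j^2}\prod\frac{k^2+x}{|k^2-j^2|}\le\frac{x\ell_0(x)}{j^2}\prod\frac{k^2}{|k^2-j^2|}=\frac{2x\ell_0(x)}{j^2}\cdot\frac{(r!)^2}{(r-j)!(r+j)!}.$$
The last fraction equals $\prod_{l=1}^j\{1-j/(r+l)\}\le e^{-j^2/(2r)}$. ∎

**Lemma 2.** *There is an absolute constant $c_0$ such that, if $mh\ge c_0$, then for every stopping time $\sigma$ the variable $x=x(\sigma)=\{\tau(\sigma)-\sigma\}/h$ satisfies*
$$\mathbb E\{(xe^{3x})^{24}\mid\mathcal F_\sigma\}\le16^{-24},\qquad\mathbb E\{(e^{3x})^{24}\mid\mathcal F_\sigma\}\le2^{24}.$$

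*Proof.* We use Khas'minskii's iteration. Let $d(\sigma)=\tau(\sigma)-\sigma$. The event $\{d(\sigma)>v\}$ belongs to $\mathcal F_{(\sigma+v)\wedge1}$, and on it $d(\sigma+v)=d(\sigma)-v$. Hence
$$d(\sigma)^k=k\int_0^1\mathbb I\{d(\sigma)>v\}\,d((\sigma+v)\wedge1)^{k-1}\,dv .$$
Induction and Assumption 2 give $\mathbb E\{d(\sigma)^k\mid\mathcal F_\sigma\}\le k!\,m^{-k}$.

Both functions in the statement are power series in $x$ with nonnegative coefficients. Their conditional expectations are therefore at most those for an exponential variable with mean $1/(mh)$. These tend to $0$ and $1$ as $mh\to\infty$. ∎

The next lemma is a form of the Itô–Taylor formula. Put $P_u(z)=\sum_{k=0}^rX^{(k)}(u)(z-u)^k/k!$.

**Lemma 3.** *For stopping times $\sigma\le\sigma'$ and an $\mathcal F_\sigma$-measurable $z\in[0,1]$,*
$$\mathbb E\{P_{\sigma'}(z)-P_\sigma(z)\mid\mathcal F_\sigma\}=\mathbb E\Big\{\int_\sigma^{\sigma'}X^{(r+1)}(u)\frac{(z-u)^r}{r!}\,du\Bigm|\mathcal F_\sigma\Big\}.$$

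*Proof.* For fixed $z$, integrate each term of $P_u(z)$ by parts. The drifts telescope to the displayed integrand. The remaining terms are integrals of bounded deterministic functions against square-integrable martingales, so optional stopping applies. Both sides are polynomials in $z$, so an $\mathcal F_\sigma$-measurable $z$ may be substituted. ∎

### 5.2 Proof of Theorem 1

For a stopping time $\sigma$, write $\tau=\tau(\sigma)$ and $x=x(\sigma)$. For $0\le j\le r$ define
$$\sigma^j=(\tau+hj^2)\wedge1,\qquad\lambda_j(\sigma)=\mathbb I\{\tau<T\}\ell_j(x),$$
and let
$$\varepsilon(\sigma)=\sum_l\varepsilon_l\,\mathbb I\{t_{l-1}\le\sigma<t_l\}.$$
For $E\in\mathcal F_\sigma$, the indicator of $E\cap\{t_{l-1}\le\sigma<t_l\}$ is $\mathcal F_{t_l-}$-measurable, and so is its product with $\lambda_0(\sigma)$. Assumption 3 therefore gives
$$\|\varepsilon(\sigma)\|_4\le L,\qquad\mathbb E\{\lambda_0(\sigma)\varepsilon(\sigma)\mid\mathcal F_\sigma\}=0. \tag{5.1}$$

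*Step 1: expansion.* Fix $s$. For words $\mathbf j$ in the letters $1,\dots,r$, define recursively
$$\sigma_\emptyset=s,\quad w_\emptyset=1,\qquad\sigma_{\mathbf jj}=(\sigma_{\mathbf j})^j,\quad w_{\mathbf jj}=w_{\mathbf j}\lambda_j(\sigma_{\mathbf j}).$$
Each $\sigma_{\mathbf j}\ge s$ is a stopping time, and $w_{\mathbf j}$ is $\mathcal F_{\sigma_{\mathbf j}}$-measurable. Also $w_{\mathbf j}=0$ for words longer than $1/h$. Iterating (2.2) gives the finite sums
$$\widetilde X(s)=\sum_{\mathbf j}w_{\mathbf j}\lambda_0(\sigma_{\mathbf j})\{X(\tau(\sigma_{\mathbf j}))+\varepsilon(\sigma_{\mathbf j})\},\qquad D(s)=\sum_{\mathbf j}w_{\mathbf j}\,\xi(\sigma_{\mathbf j}), \tag{5.2}$$
where
$$\xi(\sigma)=\lambda_0(\sigma)\varepsilon(\sigma)+\sum_{j=0}^r\lambda_j(\sigma)X(\sigma^j)-X(\sigma).$$

*Step 2: stability.* Let $\omega(y)=(1+y)^{1/4}e^{y/(2r)}$ for $y\ge0$. This function is increasing and submultiplicative, and $1\le\omega(y)\le e^y$. By Lemma 1,
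$$|\ell_j(x)|\,\omega(x+j^2)\le2xe^{3x}j^{-2}(1+j^2)^{1/4},\qquad\sum_{j\ge1}j^{-2}(1+j^2)^{1/4}\le4 .$$
Put $W_{\mathbf j}=|w_{\mathbf j}|\,\omega\{(\sigma_{\mathbf j}-s)/h\}$. Conditioning on $\mathcal F_{\sigma_{\mathbf j}}$ and using Lemma 2 gives $\sum_j\|W_{\mathbf jj}\|_{24}\le\|W_{\mathbf j}\|_{24}/2$. Hence
$$\sum_{\mathbf j}\|W_{\mathbf j}\|_{24}\le2. \tag{5.3}$$
We use Hölder's inequality with $1/3=1/24+1/24+1/4$ throughout. Applied to (5.2), it gives $\|\widetilde X(s)\|_3\le8L$, which proves the first assertion.

*Step 3: bias.* Let $\Lambda_k=\sup_u|X^{(k)}(u)|$. Apply Lemma 3 on $[\tau,\sigma^j]$ with $z=\sigma^j$, and on $[\sigma,\tau]$ with $z=\sigma$. This gives
$$\mathbb E\{X(\sigma^j)\mid\mathcal F_\tau\}=P_\tau(\sigma^j)+\mathbb E(R_j\mid\mathcal F_\tau),\qquad\mathbb E\{P_\tau(\sigma)\mid\mathcal F_\sigma\}=X(\sigma)+\mathbb E(R\mid\mathcal F_\sigma),$$
where
$$|R_j|\le\Lambda_{r+1}\frac{(hj^2)^{r+1}}{(r+1)!},\qquad|R|\le\Lambda_{r+1}\frac{(hx)^{r+1}}{(r+1)!}.$$
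The $\lambda_j(\sigma)$ are $\mathcal F_\tau$-measurable. By (2.1), $\sum_j\lambda_j(\sigma)P_\tau(\sigma^j)=\mathbb I\{\tau<T\}P_\tau(\sigma)$. With (5.1), it follows that $\mathbb E\{\xi(\sigma)\mid\mathcal F_\sigma\}=\mathbb E\{\rho(\sigma)\mid\mathcal F_\sigma\}$, where
$$\rho(\sigma)=R+\sum_{j=1}^r\lambda_j(\sigma)R_j-\mathbb I\{\tau\ge T\}P_\tau(\sigma).$$

Use Lemma 1 and the inequality $y^k/k!\le e^y$, with $y=x$ and with $y=j^2/(2r)$. We obtain
$$|\rho(\sigma)|\le5e^{3x}\Lambda_{r+1}(2rh)^{r+1}+\mathbb I\{\tau\ge T\}e^x\Lambda_*,\qquad\Lambda_*=\sum_{k=0}^r\Lambda_kh^k .$$
By (2.4), $M_kh^k\le L2^{-k}$ for $k\le r$, so $\|\Lambda_*\|_4\le2L$. Since $T-s\ge a/2$, for $\sigma\ge s$ we also have
$$\mathbb I\{\tau\ge T\}\le\frac{\omega\{(\sigma-s)/h\}\,\omega(x)}{\omega\{(T-s)/h\}}\le\omega\{(\sigma-s)/h\}\,e^xe^{-a/(4rh)}.$$

Because $w_{\mathbf j}$ is $\mathcal F_{\sigma_{\mathbf j}}$-measurable,
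$$\mathbb E\{D(s)\mid\mathcal F_s\}=\sum_{\mathbf j}\mathbb E\{w_{\mathbf j}\rho(\sigma_{\mathbf j})\mid\mathcal F_s\}.$$
Hölder's inequality, Lemma 2 and (5.3) now give
$$\|\mathbb E\{D(s)\mid\mathcal F_s\}\|_3\le20M_{r+1}(2rh)^{r+1}+8Le^{-a/(4rh)}\le20L\Delta .$$

*Step 4: covariance.* Let $D''$ be the first sum in (5.2), with each term multiplied by $\mathbb I\{\tau(\sigma_{\mathbf j})>u\}$. Then $D'=D(s)-D''$ is $\mathcal F_u$-measurable. Bounding the indicator as in Step 3 gives $\|D''\|_3\le8L/\omega\{(u-s)/h\}$. The last assertion follows from
$$|\mathbb ED(s)D(u)|\le\|D'\|_2\,\|\mathbb E\{D(u)\mid\mathcal F_u\}\|_2+\|D''\|_2\,\|D(u)\|_2. \qquad ∎$$

### 5.3 The upper bound in Theorem 2

Define
$$\varrho=\sqrt n\,\Delta+\{(r^{-1/4}+\Delta)\log(1/b)\}^{1/2}+n^{-1/6}b^{-1/3}\log(1/b)+b .$$

**Lemma 4.** *Under Assumptions 1–3 and (2.4),*
$$\sqrt n\,\mathbb E|\widehat\mu-\mu-\mathcal S(\bar X_n-\mu)|_{\mathcal T}\le C\varrho,\qquad\mathbb E\Big|n^{-1/2}\sum_iz_i\,\mathcal SD_i\Big|_{\mathcal T}\le C\varrho .$$

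*Proof.* Lemma 1 gives $|\ell_j(1)|\le C/(1+j^2)$. Since $b_r\le hr^2\le a/4$, the values of $\mathcal Sf$ on $\mathcal T$ involve $f$ only on $J=[3a/4,1-3a/4]$.

By (2.1), $\sum_j\ell_j(1)(1+j^2)^l=\mathbb I\{l=0\}$ for $0\le l\le r$. As $K$ is symmetric, $\mathcal S$ reproduces polynomials of degree $r$. Using $b_r\le(r+1)b$,
$$|\mathcal S\mu-\mu|_{\mathcal T}\le CM_{r+1}\frac{b_r^{r+1}}{(r+1)!}\le CM_{r+1}(eb)^{r+1}\le C\Delta. \tag{5.4}$$

Write $\mathbb E_{i-1}$ for expectation given $\mathcal F_{i-1,1}$. The properties of subject $i$ used in Section 5.2 are unchanged by conditioning on an event of $\mathcal F_{i-1,1}$. Theorem 1 therefore holds conditionally. In particular $|\mathcal S\,\mathbb E_{i-1}D_i|_{\mathcal T}\le C\Delta$. Integrating the covariance bound gives
$$\mathbb E_{i-1}\Big\{\int K(v)D_i(t+b_jv)\,dv\Big\}^2\le C\{(h/b_j)^{1/4}+\Delta\}.$$
Minkowski's inequality then yields $\mathbb E_{i-1}\{\mathcal SD_i(t)\}^2\le V:=C(r^{-1/4}+\Delta)$.

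Let $D_i^*$ be either $D_i-\mathbb E_{i-1}D_i$ or $z_iD_i$. In the second case, adjoin $z_1,\dots,z_i$ to the $i$th σ-field. In both cases the $D_i^*$ are martingale differences in $i$, with conditional third moments at most $C$. It remains to show that $f=n^{-1/2}\sum_iD_i^*$ satisfies $\mathbb E|\mathcal Sf|_{\mathcal T}\le C\varrho$.

We have $|\mathcal Sf(t)-\mathcal Sf(t')|\le Cb^{-2}|t-t'|\int_J|f|$ and $\mathbb E\int_J|f|\le C$. Replacing $\mathcal T$ by a grid of mesh $b^3$ thus costs at most $Cb$.

By Jensen's inequality, $F_i=|\mathcal SD_i^*|_{\mathcal T}$ satisfies $\mathbb EF_i^3\le C/b$. Put $y=(n/b)^{1/3}$, and replace $\mathcal SD_i^*$ by the conditionally centered version of $\mathbb I\{F_i\le y\}\mathcal SD_i^*$. This costs at most
$$2n^{-1/2}\sum_i\mathbb EF_i^3/y^2\le Cn^{-1/2}y .$$

The new differences are bounded by $2y$ and have conditional variances at most $V$. By Freedman (1975), at each grid point their sum exceeds $\eta$ in absolute value with probability at most $2\exp\{-\eta^2/(2nV+4y\eta)\}$. A union bound and integration bound the expected maximum by $C[\{nV\log(1/b)\}^{1/2}+y\log(1/b)]$. Dividing by $\sqrt n$ completes the proof. ∎

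Now write
$$X_i(u)=X_i(0)+\int_0^uX_i^{(1)}(v)\,dv+N_i(u). \tag{5.5}$$
The $N_i$ are i.i.d. martingales, so their sum is a martingale in the filtration they generate. Doob's inequality and variance bounds for the other two terms give $\mathbb E\sup_{[0,1]}|\bar X_n-\mu|\le Cn^{-1/2}$. Hence
$$\mathbb E|\widehat\mu-\mu|_{\mathcal T}\le C(1+\varrho)n^{-1/2}. \tag{5.6}$$

Let $r$ be given by (2.6), and let $h\le h_0$ for a small constant $h_0$.

- If $\kappa\ge1$, then $hr^2\le c_1^2\le a/4$ and $2B(r+1)^{\kappa+1}h\le2B(2c_1)^2\le e^{-1}$. Thus $\Delta\le2e^{-r}$.
- If $\kappa<1$, then $hr^2\le1/\log(1/h)\le a/4$ and $2B(r+1)^{\kappa+1}h\le h^{(1-\kappa)/4}$. Also $(r+1)\log(1/h)$ and $1/(rh)$ are both at least $\psi(1/h)$.

In both cases the last two conditions of (2.4) hold, $\Delta\le2e^{-c\psi(1/h)}$, and $h^{-c}\le r\le h^{-1/2}$. For $n^{-1/4}\le h\le h_0$ it follows that
$$\varrho\le C\{\sqrt n\,e^{-c\psi(1/h)}+h^c+n^{-1/13}\}. \tag{5.7}$$

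Take $h=\max(c_0/m,n^{-1/4})$. If $h\le h_0$, then (5.6) and (5.7) give the upper bound and part (i). Otherwise $m$ or $n$ is bounded, and the estimator $0$, whose risk is at most $L$, suffices. ∎

### 5.4 The lower bound in Theorem 2, and Corollary 1

**Lemma 5.** *For every integer $k\ge1$ there is a polynomial $\phi$ of degree at most $4k$ with $\phi(0)=1$ such that*
$$|\phi(x)|\le\frac{e^{8x/k}}{4x^2}\quad(x>0),\qquad|\phi^{(l)}(x)|\le\frac{64^l}{l!}\,e^{8x/k}\quad(x\ge0,\ l\ge0).$$

*Proof.* Let $\mathsf L_d^{(\nu)}$ denote the Laguerre polynomials. We use
$$|\mathsf L_d^{(\nu)}(y)|\le\binom{d+\nu}{d}e^{y/2}\quad(\nu,y\ge0),\qquad\{\mathsf L_d^{(\nu)}\}'=-\mathsf L_{d-1}^{(\nu+1)};$$
see Abramowitz and Stegun (1964, 22.14.13) and Szegő (1975, Section 5.1). Put $p=\mathsf L_{k-1}^{(1)}/k$. Then $p(0)=1$ and $|p^{(l)}(y)|\le k^le^{y/2}/l!$.

By the identities in the same section of Szegő, $g(y)=ye^{-y/2}p(y)$ satisfies
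$$g=e^{-y/2}\{\mathsf L_{k-1}^{(0)}-\mathsf L_k^{(0)}\},\qquad g''+Qg=0,\quad Q(y)=\frac ky-\frac14 .$$
The function $(g')^2+Qg^2$ has derivative $Q'g^2\le0$ and tends to $1$ as $y\downarrow0$. For $y\le2k$ we have $Q\ge k/(2y)$, so $g^2\le2y/k$. For $y>2k$, the first identity gives $g^2\le4\le2y/k$. Thus $p(y)^2\le2e^y/(ky)$ for all $y>0$.

Take $\phi(x)=p(4x/k)^4$. The first bound follows at once. Leibniz's rule gives the second:
$$|\phi^{(l)}(x)|\le\frac{4^le^{8x/k}}{l!}\sum_{l_1+\dots+l_4=l}\Big(\frac{l!}{l_1!\cdots l_4!}\Big)^2\le\frac{64^le^{8x/k}}{l!}.\qquad ∎$$

We now construct a curve that has constant positive mean and vanishes at every visit. Let $U$ be uniform on $(0,1)$, and put $u_j=(j+U)/(2m)$ for $0\le j<2m$. Let $\zeta_j$ be independent fair signs. A visit occurs at $u_j$ exactly when $\zeta_j=1$.

The errors are i.i.d., independent of everything else, and satisfy the moment conditions of Assumption 3. The filtration reveals $U$ at time $0$, the sign $\zeta_j$ at time $u_j$, and each error at its visit. After any stopping time, the expected number of trials until a visit is at most two. Hence Assumption 2 holds.

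Define
$$V_j=1-\sum_{l<j}\zeta_lV_l\,\phi(j-l),\qquad X(u)=A\Big\{1-\sum_{j:u_j\le u}\zeta_jV_j\,\phi(2m(u-u_j))\Big\}.$$
Since $\zeta_j$ is independent of $(U,V_j)$, we have $\mathbb EX(u)=A$. Also $X(u_j)=AV_j(1-\zeta_j)$, which is zero at every visit. The data therefore have the same law as under $X\equiv0$ with the same visits.

It remains to verify Assumption 1. For $l\ge1$, put
$$X^{(l)}(u)=-A(2m)^l\sum_{j:u_j\le u}\zeta_jV_j\,\phi^{(l)}(2m(u-u_j)).$$
For every $l\ge0$,
$$X^{(l)}(u)-X^{(l)}(0)-\int_0^uX^{(l+1)}(v)\,dv=-A(2m)^l\phi^{(l)}(0)\sum_{j:u_j\le u}\zeta_jV_j,$$
which is a martingale.

By Lemma 5, $\sum_{j\ge1}|\phi(j)|e^{-8j/k}\le\pi^2/24<1/2$. Induction gives $|V_j|\le2e^{8j/k}$. There are at most $2m$ summands, so
$$\sup_u|X^{(l)}(u)|\le5mA\,e^{16m/k}\frac{(128m)^l}{l!},$$
and $X^{(l)}=0$ for $l>4k$. Since $B\ge1$, Assumption 1 holds with
$$A=\frac L{5m}\,e^{-16m/k}\min_{0\le l\le4k}\frac{(l!)^{\kappa+1}}{(128m)^l}.$$

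For $\kappa\ge1$, take $k=m$ and use $y^l/(l!)^{\kappa+1}\le\exp\{(\kappa+1)y^{1/(\kappa+1)}\}$. For $\kappa<1$, take $k=\lceil(m/\log m)^{1/2}\rceil$ and bound the minimum below by $(128m)^{-4k}$. In both cases $A\ge Le^{-C\psi(m)}$. Taking i.i.d. subjects proves (ii) and gives $\mathcal R_{n,m}\ge A/2$.

For the term $n^{-1/2}$, use a fixed grid and constant curves equal to $\pm L$. Let the probability of $+L$ be $1/2$ or $1/2+1/(4\sqrt n)$. The means differ by $L/(2\sqrt n)$, and the Kullback–Leibler divergence between the samples is at most $1/4$. Le Cam's two-point bound gives $\mathcal R_{n,m}\ge cn^{-1/2}$. This completes the proof of Theorem 2.

For fixed $\theta>0$, the ratio $\psi(\theta m_n^*)/\log n$ tends to $\theta^{1/(\kappa+1)}$ if $\kappa\ge1$, and to $(2\theta)^{1/2}$ if $\kappa<1$. Corollary 1 follows. ∎

### 5.5 Proof of Theorem 3

Let $Z$ be the stationary birth–death chain on $\mathbb Z$ with upward rate $m+\max(-x,0)$ and downward rate $m+\max(x,0)$ at state $x$. It is reversible, with stationary probabilities proportional to $\mathbb P(\Pi=m+|x|)$, where $\Pi$ is Poisson with mean $m$. Thus $\mathbb EZ(u)=0$. Since $\mathbb P(\Pi\ge m)\ge1/2$, we also have $\|Z(u)\|_4\le C\sqrt m$.

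The drift of $Z$ is $-Z$, so $e^uZ(u)$ is a martingale. Doob's inequality gives $\|\sup_u|Z(u)|\|_4\le C\sqrt m$.

Put $\delta=cm^{-1/2}$, and consider two models with i.i.d. subjects and the same independent errors.

- In the first, $X=\delta Z$, and the visits are the upward jumps.
- In the second, $X=\delta(Z+1)$, and the visits are the downward jumps.

In both, $X^{(k)}=(-1)^k\delta Z$ for $k\ge1$, and the visit intensity is at least $m$. Both belong to $\mathcal P_m$ when $c$ is small.

At a jump from $x$ to $x+1$, the first model records $\delta(x+1)$ plus error. Time reversal turns this into a jump from $x+1$ to $x$, at which the second model records the same value. By reversibility, the reversed data of the first model have the law of the data of the second. A time-symmetric estimator therefore has the same law under both models, whose means are $0$ and $\delta$. Its risk is at least $\delta/2$ under one of them. ∎

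### 5.6 Proof of Theorem 4

For large $C_1$, (5.7) shows that $\varrho\to0$, and (2.4) holds for large $n$. Under (3.1) with $m\ge c_0/h$, condition (2.4) also holds for large $n$. In that case $\Delta\le2/n$ eventually, $b\to0$, and $\log(1/b)=O((\log r)^2)$, so again $\varrho\to0$. The rest of the proof uses only (2.4) and $\varrho\to0$.

*The complete curves.* Consider the terms of (5.5). The centered, normalized sum of the integral terms has a derivative bounded in $L^2[0,1]$ in probability. It is therefore asymptotically equicontinuous.

The $N_i$ are independent and have no fixed jump times. Hence they have no common jumps, and their covariations vanish. The quadratic variation of $n^{-1/2}\sum_iN_i$ thus converges in probability to the continuous function $\mathbb EN_1(u)^2$, and its largest jump has expectation $O(n^{-1/4})$. These are the conditions of the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), which gives a continuous limit.

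Together with the finite-dimensional central limit theorem, this shows that $\sqrt n(\bar X_n-\mu)$ converges weakly in the uniform norm. The limit $\mathcal G$ is a continuous centered Gaussian process with the covariance of $X_1$.

For a Donsker class, the Gaussian multiplier process has the same limit, both unconditionally and conditionally in probability (van der Vaart and Wellner, 1996, Theorems 2.9.2 and 2.9.6). Thus $G_n=n^{-1/2}\sum_iz_i(X_i-\mu)$ also converges to $\mathcal G$ in both senses.

*The estimator.* For bounded $f$,
$$|\mathcal Sf-f|_{\mathcal T}\le C\sum_{j=0}^r\frac1{1+j^2}\sup_{|s-t|\le b_j}|f(s)-f(t)|.$$
Since $b_j\to0$ for each fixed $j$, the right side is $o_{\mathbb P}(1)$ for $f=\sqrt n(\bar X_n-\mu)$ and for $f=G_n$. Lemma 4 now gives $\sqrt n|\widehat\mu-\bar X_n|_{\mathcal T}=o_{\mathbb P}(1)$.

*The bootstrap.* We have
$$\widehat G=\mathcal SG_n+n^{-1/2}\sum_iz_i\,\mathcal SD_i+(\mathcal S\mu-\widehat\mu)\,n^{-1/2}\sum_iz_i .$$
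Lemma 4, (5.4) and (5.6) imply $|\widehat G-G_n|_{\mathcal T}=o_{\mathbb P}(1)$.

Let $\gamma_n(t)=n^{-1}\sum_i\{X_i(t)-\mu(t)\}^2$. Given everything except the multipliers, $\widehat G(t)-G_n(t)$ is centered normal with standard deviation at least $|\widehat\gamma(t)^{1/2}-\gamma_n(t)^{1/2}|$. Hence, for $\epsilon>0$,
$$\mathbb P(|z_1|>1)\,\mathbb P\big(|\widehat\gamma^{1/2}-\gamma_n^{1/2}|_{\mathcal T}>\epsilon\big)\le\mathbb P\big(|\widehat G-G_n|_{\mathcal T}>\epsilon\big)\to0 .$$
Averages of i.i.d. càdlàg processes with an integrable supremum converge uniformly to their mean (Ranga Rao, 1963). So $\gamma_n$, and hence $\widehat\gamma$, converges uniformly on $\mathcal T$ in probability to $\gamma(t)=\operatorname{var}X_1(t)$.

It follows that $\sqrt n|(\widehat\mu-\mu)/\widehat\gamma^{1/2}|_{\mathcal T}$ converges in law to $|\mathcal G/\gamma^{1/2}|_{\mathcal T}$. The conditional law of $|\widehat G/\widehat\gamma^{1/2}|_{\mathcal T}$ converges in probability to the same limit. The supremum of the absolute value of a bounded, separable, centered Gaussian process with unit variance has a continuous distribution function (Chernozhukov et al., 2014, Corollary 2.1). The coverage statement follows. ∎

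## References

Abramowitz, M. and I. A. Stegun (1964). *Handbook of Mathematical Functions.* National Bureau of Standards.

Aue, A., S. Hörmann, and M. Ofner (2026). Inference for sparsely sampled Gauss–Markov processes under outcome-dependent dropout. arXiv:2609.23617.

Berger, M., P. Hermann, and H. Holzmann (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist. 39*, 2330–2355.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist. 42*, 1787–1818.

Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica 21*, 1735–1765.

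Deshpande, Y., L. Mackey, V. Syrgkanis, and M. Taddy (2018). Accurate inference for adaptive linear models. *Proc. ICML*. arXiv:1712.06695.

Diggle, P., D. Farewell, and R. Henderson (2007). Analysis of longitudinal data with drop-out: Objectives, assumptions and a proposal. *J. R. Stat. Soc. Ser. C 56*, 499–550.

Duffie, D. and P. Glynn (2004). Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica 72*, 1773–1808.

Ethier, S. N. and T. G. Kurtz (1986). *Markov Processes: Characterization and Convergence.* Wiley.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab. 3*, 100–118.

Gao, Y., S. Yang, R. Varadhan, A. Redd, A. J. Apter, and D. O. Scharfstein (2026). Sensitivity analysis for trials with irregular and informative assessment times: Marginal mean models and sensitivity parameter selection. arXiv:2610.25454.

Güntürk, C. S. (2003). One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math. 56*, 1608–1630.

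Li, Y. and T. Hsing (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist. 38*, 3321–3351.

Lin, H., D. O. Scharfstein, and R. A. Rosenheck (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *J. R. Stat. Soc. Ser. B 66*, 791–813.

Lou, Z. and W. B. Wu (preprint). Simultaneous inference for mean curves of functional and longitudinal data: A unified theory. *Statist. Sinica*, doi:10.5705/ss.202022.0358.

Platte, R. B., L. N. Trefethen, and A. B. J. Kuijlaars (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev. 53*, 308–318.

Pullenayegum, E. M. and L. S. Lim (2016). Longitudinal data subject to irregular observation: A review of methods with a focus on visit processes, assumptions, and study design. *Stat. Methods Med. Res. 25*, 2992–3014.

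Ranga Rao, R. (1963). The law of large numbers for $D[0,1]$-valued random variables. *Theory Probab. Appl. 8*, 70–74.

Sang, P., D. Kong, and S. Yang (2022). Functional principal component analysis for longitudinal observations with sampling at random. arXiv:2203.14760.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

Weaver, C., L. Xiao, and W. Lu (2023). Functional data analysis for longitudinal data with informative observation times. *Biometrics 79*, 722–733.

Zhang, X. and J.-L. Wang (2016). From sparse to dense functional data and beyond. *Ann. Statist. 44*, 2281–2321.
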